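# Limits of Iterated Smoothing: Optimal Rates for Decreasing Smoothness Parameters without Restart

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Iterated smoothing minimizes a non-smooth max-type function with a single run of an accelerated gradient method, in which the smoothness parameter decreases. We determine how fast it can converge when the objective has growth of order $r$ around a unique minimizer. We allow every deterministic, possibly adaptive, rule that never increases the parameter and keeps it above a fixed sequence of size $k^{-2+o(1)}$.

With the standard weights $\theta_k=2/(k+2)$, the best dimension-free worst-case error after $K$ iterations is $K^{-\gamma(r)+o(1)}$. The exponent $\gamma(r)$ equals $2$, $r/(2r-2)$, $3/2$ and $r/(r-1)$ on $[1,4/3]$, $[4/3,3/2]$, $[3/2,3]$ and $[3,\infty)$, respectively. These rules therefore match the exponent of restart exactly when $r\ge3$. Under quadratic growth their optimal complexity is $\Theta(\epsilon^{-2/3})$. With the weights $\nu/(k+\nu)$, $\nu\ge2$, they reach complexity $\epsilon^{-1/2-o(1)}$ under quadratic growth if and only if $\nu\ge3$.

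***Index Terms*—** convex optimization, smoothing techniques, continuation, restart, lower bounds.

## 1. INTRODUCTION

A max-type convex function can be minimized with error $\mathcal O(1/k)$ by applying an accelerated gradient method to a smooth approximation [2]. A smoothness parameter $\mu$ controls both the approximation error and the step length. It is therefore natural to let $\mu$ decrease, and there are two common ways to do so.

The first is to restart the method whenever $\mu$ changes. This gives linear convergence for matrix games [4], and rates faster than $1/k$ under general growth conditions [5, 6].

The second is to change $\mu$ during a single run. Jensen, Østergaard and Jensen [1] proposed this under the name iterated smoothing, with $\mu_k$ of order $k^{-2}$. They proved an $\mathcal O(1/\log k)$ bound. In simulations they observed a complexity near $\mathcal O(1/\sqrt\epsilon)$ and fewer iterations than with restart. Later work used $\mu_k$ of order $1/k$ and obtained $\mathcal O(\log k/k)$ [7] and $\mathcal O(1/k)$ [8, 9]. Restarts were then added back to improve practical performance [10].

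This raises the question of whether a well-chosen sequence $\mu_k$ can replace restart. Oracle lower bounds such as [11] cannot answer it, because they also apply to restarted methods. The closest results concern the differential equation $\ddot x+(b/t)\dot x+\nabla F(x)=0$ [12]. Aujol, Dossal and Rondepierre [13] showed that oscillations limit its rate to $t^{-b}$ on quadratics, and that the exponent $2b/3$ is optimal under quadratic growth. Their examples are one-dimensional and in continuous time, and they have no parameter for an algorithm to choose.

In this paper we find the optimal exponent of the discrete algorithm, for every growth order, over a large class of rules for $\mu_k$. The upper bounds hold for the last iterate and use predetermined sequences. The lower bounds hold for the best iterate and against adaptive rules. Our main construction is a spiral that keeps turning into new directions and adjusts to the choices of the rule.

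The construction combines convex interpolation [15] with a resisting oracle [16]. Building a function around a prescribed trajectory has also given counterexamples for the heavy-ball method [17]. The energy in Sec. 4.1 adapts those of [12–14].

## 2. THE SMOOTHING METHOD

Consider the problem
$$
\text{minimize}\quad f(x)=\max_{u\in Q_{\rm d}}u^TAx\qquad\text{subject to}\quad x\in Q_{\rm p},\tag{1}
$$
where $Q_{\rm p}$ and $Q_{\rm d}$ are compact and convex. All norms are Euclidean, and $P_Q$ is the projection onto $Q$. We normalize the data by
$$
\|A\|=1,\qquad \max_{u\in Q_{\rm d}}\tfrac12\|u\|^2\le1,\qquad \operatorname{diam}Q_{\rm p}\le1 .
$$
The approximation $f_\mu(x)=\max_{u\in Q_{\rm d}}\{u^TAx-\frac\mu2\|u\|^2\}$ satisfies $f_\mu\le f\le f_\mu+\mu$. Its gradient $A^TP_{Q_{\rm d}}(Ax/\mu)$ is $1/\mu$-Lipschitz [2].

Fix $0<\sigma\le1/4$. For $r\ge1$, let $\mathcal F_r$ contain the normalized problems, in any dimension and with any starting point in $Q_{\rm p}$, that have a minimizer $x^*$ with
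$$
f(x)-f(x^*)\ge\sigma\|x-x^*\|^r,\qquad x\in Q_{\rm p}.\tag{2}
$$
These classes increase with $r$. The case $r=2$ is quadratic growth.

> Algorithm: **Smooth**
>
> Given $x_0\in Q_{\rm p}$ and $\nu\ge2$, set $z_0=x_0$ and $\theta_k=\nu/(k+\nu)$
>
> Repeat for $k=0,1,\dots,K-1$
>
> $\quad y_k=(1-\theta_k)x_k+\theta_kz_k$
>
> $\quad$choose $\mu_k>0$ and set $\tilde u_k=P_{Q_{\rm d}}(Ay_k/\mu_k)$
>
> $\quad z_{k+1}=P_{Q_{\rm p}}\big(z_k-(\mu_k/\theta_k)A^T\tilde u_k\big)$
>
> $\quad x_{k+1}=(1-\theta_k)x_k+\theta_kz_{k+1}$

The algorithm of [1] is the case $\nu=2$, $\mu_k=\alpha\theta_k^2$.

A *rule* computes $\mu_k$ deterministically from $K,r,\sigma,A,Q_{\rm p},x_0$, the vectors $\tilde u_0,\dots,\tilde u_{k-1}$ and the values $f(x_0),\dots,f(x_k)$. In particular, it may use duality gaps.

Fix a positive nonincreasing sequence $\underline\mu_k=k^{-2+o(1)}$, for example the sequence of [1]. A rule is *admissible* if it always gives
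$$
\mu_0\ge\mu_1\ge\cdots,\qquad \mu_k\ge\underline\mu_k.\tag{3}
$$
The exponent $2$ is a natural boundary. Since $\|z_{k+1}-z_k\|\le\sqrt2\mu_k/\theta_k$, any faster power law gives a finite bound on the total distance that the method can travel.

The quantity of interest is
$$
\mathcal E_{r,\nu}(K)=\inf_{\text{admissible rules}}\ \sup_{\mathcal F_r}\ \min_{k\le K}\{f(x_k)-f(x^*)\}.
$$
Constants $c,C>0$ may depend on $r,\sigma,\nu,\underline\mu$ and the chosen exponents. They do not depend on $K$, the problem or the dimension.

## 3. RESTART VERSUS ITERATED SMOOTHING

On $\mathcal F_r$, restarted smoothing with suitable stage lengths needs $\mathcal O(\epsilon^{-(1-1/r)}\log(1/\epsilon))$ iterations [5]. The restarted subgradient method needs $\mathcal O(\epsilon^{-2(1-1/r)}\log(1/\epsilon))$ iterations [18]. Their error exponents are thus $r/(r-1)$ and $r/(2r-2)$, and both converge linearly for $r=1$. For iterated smoothing we obtain the following.

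**Theorem 1.** *For $\nu=2$ and $r\ge1$, we have $\mathcal E_{r,2}(K)=K^{-\gamma(r)+o(1)}$, where*
$$
\gamma(r)=\begin{cases}2,&1\le r\le4/3,\\ r/(2r-2),&4/3\le r\le3/2,\\ 3/2,&3/2\le r\le3,\\ r/(r-1),&r\ge3.\end{cases}
$$
*For $3/2<r<3$, more precisely, $\mathcal E_{r,2}(K)=\Theta(K^{-3/2})$.*

For $r<3$, every admissible rule therefore loses at least a power of $K$ against restart. For $r\le3/2$, none has a better exponent than the restarted subgradient method. Under quadratic growth, the loss can be removed by changing the weights.

**Theorem 2.** *For $2\le\nu<3$, we have $\mathcal E_{2,\nu}(K)=\Theta(K^{-(\nu+1)/2})$. For $\nu\ge3$, we have $\mathcal E_{2,\nu}(K)=K^{-2+o(1)}$.*

The upper bounds are proved in Sec. 4 and the lower bounds in Sec. 5.

## 4. UPPER BOUNDS

In this section we measure positions from $x^*$, so that $x^*=0$. Let $\mu_k$ be nonincreasing, and set
$$
\varphi_k=f_{\mu_k}+\mu_k-f(x^*),\qquad D_k=\varphi_k(x_k).
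$$
The normalization gives $\varphi_{k+1}\le\varphi_k$, $\varphi_k(0)\le\mu_k$ and $D_k\ge f(x_k)-f(x^*)$.

We first refine the one-step inequality of [3]. Write $\theta=\theta_k$ and $\mu=\mu_k$, and let
$$
g=\nabla\varphi_k(y_k),\quad d=x_{k+1}-y_k,\quad n=-g-d/\mu,\quad s=\nabla\varphi_k(x_{k+1})+n .
$$
Then $d=\theta(z_{k+1}-z_k)$, and $n$ is normal to $Q_{\rm p}$ at $z_{k+1}$.

A convex function $\psi$ with $1/\mu$-Lipschitz gradient satisfies [19, Theorem 2.1.5]
$$
\psi(x)\ge\psi(y)+\langle\nabla\psi(y),x-y\rangle+\tfrac\mu2\|\nabla\psi(x)-\nabla\psi(y)\|^2.
$$
For $\psi=\|\cdot\|^2/(2\mu)-\varphi_k$, this gives
$$
\varphi_k(x_{k+1})\le\varphi_k(y_k)+\langle g,d\rangle+\tfrac1{2\mu}\|d\|^2-\tfrac\mu2\|s\|^2 .
$$
Let $w\in Q_{\rm p}$ and $\bar x=(1-\theta)x_k+\theta w$. Using $\varphi_k(y_k)\le\varphi_k(\bar x)+\langle g,y_k-\bar x\rangle$ and substituting $g=-n-d/\mu$, we obtain
$$
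\varphi_k(x_{k+1})+\frac{\theta^2}{2\mu}\|z_{k+1}-w\|^2+\theta\langle n,z_{k+1}-w\rangle+\frac\mu2\|s\|^2
\le\varphi_k(\bar x)+\frac{\theta^2}{2\mu}\|z_k-w\|^2.\tag{4}
$$
Every term on the left is nonnegative.

### 4.1. Slow Growth

Let $r\ge2$, $0<q<r/(r-1)$ and $J\in\{1,2,\dots,\infty\}$. Choose
$$
\mu_k=\alpha\,\theta_{\min(k,J)}^{\,q}.
$$
Since $q<2$, this is admissible for a sufficiently large constant $\alpha$. Put $\delta=1-q(1-1/r)\in(0,1)$. By (2) and the inequality $t^{2/r}\le1+t$, for $k\ge1$,
$$
Y_k:=\frac{\theta_k^2}{2\mu_k}\|x_k\|^2\le Ck^{-2}\mu_k^{2/r-2}(D_k+\mu_k)\le Ck^{-2\delta}(D_k+\mu_k).\tag{5}
$$

We treat the phases $k\le J$ and $k\ge J$ separately, with $p=q$ in the first and $p=0$ in the second. Define
$$
\gamma_0=\frac{\nu+1}2,\qquad \kappa=\frac{4\gamma_0-p}3,\qquad \tau=\frac\kappa\nu\in(0,1],
$$
$$
B_k=\frac{\theta_k^2}{2\mu_k}\|z_k-(1-\tau)x_k\|^2,\qquad E_k=(1-\tau\theta_k)D_k+B_k .
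$$
Note that $D_k\le CE_k$ for $k\ge1$, and $E_1\le C$.

Take $w=(1-\tau)x_k$ in (4), and put $\tilde B=\theta_k^2\|z_{k+1}-w\|^2/(2\mu_k)$. Convexity gives
$$
D_{k+1}+\tilde B\le E_k+\theta_k\mu_k .
$$
Within a phase we also have
$$
z_{k+1}-(1-\tau)x_{k+1}=\big(1-(1-\tau)\theta_k\big)(z_{k+1}-w)+\tau(1-\tau)\theta_kx_k,
$$
$$
\frac{\theta_{k+1}^2/\mu_{k+1}}{\theta_k^2/\mu_k}=1-\frac{2-p}k+\mathcal O(k^{-2}).
$$
Take squared norms in the first identity, and bound the cross term using (5) and $2(\tilde BY_k)^{1/2}\le k^{-\delta}\tilde B+k^\delta Y_k$. Since $2\nu(1-\tau)+2-p=\kappa$, we get
$$
B_{k+1}\le(1-\kappa/k+Ck^{-1-\delta})\tilde B+Ck^{-1-\delta}(D_k+\mu_k).
$$
Moreover, $\tau\theta_{k+1}=\kappa/k+\mathcal O(k^{-2})$. It follows that
$$
E_{k+1}\le(1-\kappa/k+Ck^{-1-\delta})E_k+C\mu_k/k .
$$
Hence, for $1\le j\le k$ in the same phase,
$$
k^\kappa E_k\le C\Big(j^\kappa E_j+\sum_{i=j}^{k-1}i^{\kappa-1}\mu_i\Big).\tag{6}
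$$

If $q<\gamma_0$, take $J=\infty$. Then $\kappa>q$, and (6) gives
$$
f(x_K)-f(x^*)\le CK^{-q}\qquad\text{for }0<q<\min\{\gamma_0,\ r/(r-1)\}.\tag{7}
$$

If $\gamma_0<r/(r-1)$, we can instead take $q>\gamma_0$ and $J=\lceil K^{\gamma_0/q}\rceil$. In the first phase the sum in (6) is bounded, so $E_J\le CJ^{-(4\gamma_0-q)/3}$. Changing $\tau$ at time $J$ gives a new energy of at most $C(E_J+\mu_J)$, by (5). The second phase then yields
$$
K^{4\gamma_0/3}E_K\le C\big(J^{q/3}+K^{4\gamma_0/3}\mu_J\big).
$$
Since $J^q$ is of order $K^{\gamma_0}$, we conclude that
$$
f(x_K)-f(x^*)\le CK^{-\gamma_0}\qquad\text{if }\gamma_0<r/(r-1).\tag{8}
$$
Bounds (7) and (8), applied with $\max(r,2)$ in place of $r$, give the upper bounds of Theorem 2 and those of Theorem 1 for $r>3/2$.

### 4.2. Fast Growth

Let $\nu=2$, $r>1$, $1\le p<2$ and $p\le r/(2r-2)$. Choose
$$
\mu_0=\alpha\ge1,\qquad \mu_{k+1}=\frac{\mu_k}{1+p\theta_k/2}.
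$$
Since $\theta_k/\theta_{k+1}=1+\theta_k/2$, we have $\alpha\theta_k^p\le\mu_k\le C\alpha\theta_k^p$, and $\theta_k^2/\mu_k$ is nonincreasing. The sequence is admissible for large $\alpha$.

Now define $E_k=D_k+\theta_k^2\|z_k-x_k\|^2/(2\mu_k)$ and take $w=x_k$ in (4). Because $z_{k+1}-x_{k+1}=(1-\theta)(z_{k+1}-x_k)$, we get $E_{k+1}\le E_k$.

To improve this we use the last two terms on the left of (4). Convexity and the normality of $n$ give
$$
\varphi_k(x_{k+1})-\mu\le\langle s-n,x_{k+1}\rangle\le\|s\|\|x_{k+1}\|+\langle n,z_{k+1}-x_k\rangle .
$$
Insert this in (4), minimize over $\|s\|$, and use $(1+\theta)(1-\theta)^2\le1$. The result is
$$
(1+\theta)E_{k+1}\le E_k+\theta\mu+\frac{\theta^2}{2\mu}\|x_{k+1}\|^2,\qquad\|x_{k+1}\|^2\le(E_k/\sigma)^{2/r}.\tag{9}
$$

We claim that $E_k\le H\mu_k$, where $H=8/(2-p)$. This holds for $k=0$, since $E_0\le\sqrt2+\alpha$. Suppose it holds for $k$. Our condition on $p$ gives $\theta\mu^{2/r-2}\le\alpha^{2/r-2}$. So for large $\alpha$, depending only on $H,\sigma,r$, we have $\theta^2\|x_{k+1}\|^2/(2\mu)\le\theta\mu$. Then (9) gives
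$$
E_{k+1}\le\frac{(H+2\theta)(1+p\theta/2)}{1+\theta}\,\mu_{k+1}\le H\mu_{k+1}.
$$
Thus the error is $\mathcal O(K^{-p})$. For $4/3<r\le3/2$, take $p=r/(2r-2)$. For $r\le4/3$, use $\mathcal F_r\subset\mathcal F_{4/3}$ and let $p$ approach $2$. This completes the upper bounds.

## 5. LOWER BOUNDS

### 5.1. Two Scalar Examples

Let $A=(1,0)^T$, $Q_{\rm p}=[0,a]$ and $x_0=a$. Let $Q_{\rm d}$ be the segment from $0$ to $(\kappa,\sqrt{1-\kappa^2})$. On $Q_{\rm p}$ we have $f(x)=\kappa x$ and $0\le\mu f_\mu'\le\kappa^2a$ for every $\mu$. Consequently, under any rule,
$$
z_k\ge a(1-\kappa^2k^2).
$$

First take $a=1$, $\kappa=1/2$ and $\nu=2$. This problem belongs to every $\mathcal F_r$. For $k\ge1$,
$$
x_k=\frac2{k(k+1)}\sum_{j=1}^kjz_j\ge\frac3{2k(k+1)},
$$
so $\mathcal E_{r,2}(K)\ge cK^{-2}$.

Next, for $r>1$, take $\kappa=1/(2K)$ and $a=\kappa^{1/(r-1)}$. Then (2) holds and $x_k\ge3a/4$ for $k\le K$. Hence $\mathcal E_{r,\nu}(K)\ge cK^{-r/(r-1)}$ for all $\nu\ge2$.

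The remaining lower bounds in Theorems 1 and 2 follow from the next proposition and the nesting of the classes.

**Proposition 3.** *Let $2\le\nu\le3$, $1<r\le2$, $(\nu+1)/2\le\gamma\le2$ and $\gamma>r/(2r-2)$. There is $c>0$ such that, for every $K$ and every admissible rule, some problem in $\mathcal F_r$ has*
$$
f(x_k)-f(x^*)\ge c(k+1)^{-\gamma},\qquad 0\le k\le K.
$$

The idea is as follows. We arrange that the effective step is $m=\min\{\mu,F\}$, where $F$ is the current error. The iterates circle the minimizer at a speed $v$. They can remain on their orbit while $v^2\ge mF$, and a decrease of $\mu$ preserves this condition. We lower $F$ only when the condition is about to fail. For $\nu=2$ and $\gamma=3/2$, this keeps $vF$ of order $k^{-3}$ and $v\le3F$, so $F\ge ck^{-3/2}$.

We first construct the orbit, then connect it to a start from rest, and finally realize it by a problem of the form (1).

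### 5.2. The Spiral

Choose $0<\delta\le1/50$ such that $\chi=\gamma-\frac12-\delta$ satisfies $r\chi\ge\gamma$. Put
$$
b=\nu+1,\qquad \bar\rho=b/\gamma-1\in[\tfrac12,1].
$$
Let $\eta>0$ be small enough that $\underline\mu_{k-1}\ge\eta k^{-2-\delta/2}$ for all $k\ge1$. Let $k_0$ be a large integer. All estimates in this subsection are uniform in $\eta$, $k_0$ and the sequence satisfying (3).

We define radii $a_k=\eta k^{-\chi}$, speeds $v_k$, angular steps $\omega_k=v_k/a_k$ and values $F_k$. Start with $F_{k_0}=\eta k_0^{-\gamma}$ and $v_{k_0-1}=2F_{k_0}$. For $k\ge k_0$, set
$$
\begin{aligned}
m_k&=\min\{\mu_{k-1},F_k\},\qquad \rho_k=m_kF_k/v_{k-1}^2,\\
\lambda_k&=8P_{[0,1]}\big(3+k^\delta(\rho_k-\bar\rho)\big),\\
v_k&=v_{k-1}\exp\Big(\frac{\lambda_k\rho_k-b}k-3\omega_{k-1}^2\Big),\qquad F_{k+1}=F_ke^{-\lambda_k/k}.
\end{aligned}\tag{10}
$$

**Lemma 4.** *If $k_0$ is large enough, then for all $k\ge k_0$,*
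$$
\rho_k\le\bar\rho-k^{-\delta},\qquad F_k\ge\tfrac13\eta k^{-\gamma},\qquad v_{k-1}\le12\eta k^{-\gamma},\qquad m_k\ge\tfrac13\eta k^{-2-\delta/2},
$$
$$
ck^{-0.7}\le\omega_{k-1}\le Ck^{-1/2-\delta},\qquad\lambda_{k+1}\le\lambda_k+Ck^{\delta-1}.
$$

*Proof.* Let $\hat v,\hat F,\hat m$ denote $v_{k-1},F_k,m_k$ divided by $\eta k^{-\gamma}$. We prove by induction that
$$
\rho_k\le\bar\rho-k^{-\delta},\qquad\hat v\le3\hat F,\qquad1\le\hat v\hat F^{\bar\rho}\le4.\tag{11}
$$
At $k_0$ we have $\rho_{k_0}\le1/4$, $\hat v=2$ and $\hat F=1$. Whenever (11) holds, it gives $\hat F\ge1/3$ and $\hat v\le12$. Hence it also gives $\omega_{k-1}\le Ck^{-1/2-\delta}$.

For the first inequality, note that $m_{k+1}\le m_k$ by (3). Therefore
$$
\rho_{k+1}\le\rho_k\exp\Big(\frac{2b-\lambda_k-2\lambda_k\rho_k}k+6\omega_{k-1}^2\Big)\le\rho_k+\frac9k.\tag{12}
$$
If $\rho_k\ge\bar\rho-2k^{-\delta}$, then $\lambda_k=8$, the exponent is negative, and $\rho_{k+1}\le\rho_k$. Otherwise (12) gives $\rho_{k+1}\le\bar\rho-k^{-\delta}$. In both cases the first inequality persists.

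For the second, suppose that $v_{k-1}\ge2F_k$. Then $\rho_k\le1/4$ and $\lambda_k=0$, so the ratio $v_{k-1}/F_k$ decreases. Otherwise the next ratio is at most $2e^{13/k}\le3$.

For the third, since $\gamma(1+\bar\rho)=b$, the increment of $\log(\hat v\hat F^{\bar\rho})$ is
$$
\frac{\lambda_k(\rho_k-\bar\rho)}k-3\omega_{k-1}^2+\mathcal O(k^{-2})=\mathcal O(k^{-1-\delta}).
$$
Here we used that $\lambda_k>0$ implies $|\rho_k-\bar\rho|\le3k^{-\delta}$. For large $k_0$, the absolute increments sum to at most $\log2$. This proves (11).

The bound on $m_k$ follows from the choice of $\eta$ and $\gamma\le2$. Since $\rho_k\le1$ and $\gamma\ge3/2$,
$$
\hat v^3\ge\hat m\hat F\hat v\ge\hat m\hat F^{1-\bar\rho}\ge\tfrac19k^{-1/2-\delta/2}.
$$
Thus $\omega_{k-1}\ge ck^{-2/3-7\delta/6}\ge ck^{-0.7}$. Finally, (12) and $\rho_{k+1}<\bar\rho$ give
$$
(k+1)^\delta(\rho_{k+1}-\bar\rho)\le k^\delta(\rho_k-\bar\rho)+9k^{\delta-1},
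$$
which proves the bound on $\lambda_{k+1}$. ∎

We now place points on a curve. Let $\Gamma(\phi)\in L^2(\mathbb R)$ be the function $t\mapsto(2/\pi)^{1/4}e^{-(t-\phi)^2}$. Each derivative of $\Gamma$ has constant norm, and
$$
\langle\Gamma(\phi),\Gamma(\phi+s)\rangle=R(s):=e^{-s^2/2}.
$$
Set $\phi_{k_0-2}=0$ and $\phi_k=\phi_{k-1}+\omega_k$ thereafter, and let $\xi_k=a_k\Gamma(\phi_k)$.

In **Smooth** we have $y_k=x_k+\beta_k(x_k-x_{k-1})$ for $k\ge1$, where $\beta_k=(k-1)/(k+\nu)$. Accordingly, for $k\ge k_0$ we define
$$
h_k=(1+\beta_{k-1})\xi_{k-1}-\beta_{k-1}\xi_{k-2}-\xi_k,\qquad
\ell_k(\xi)=F_k+\langle h_k/m_k,\xi-\xi_k\rangle.\tag{13}
$$

**Lemma 5.** *If $k_0$ is large enough, then for all distinct $j,k\ge k_0$,*
$$
\|h_k\|/m_k\le\tfrac12,\qquad\ell_k(0)\le0,\qquad F_j-\ell_k(\xi_j)\ge\min\{F_j,\ \tfrac15F_k(\phi_j-\phi_k)^2\}.
$$

*Proof.* Write $\omega=\omega_{k-1}$ and $\beta=\beta_{k-1}=1-b/k+\mathcal O(k^{-2})$. By (10) and Lemma 4,
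$$
\omega_k/\omega=1+\mathcal O(1/k),\qquad\omega^2=o(1/k),\qquad(k\omega)^{-1}=\mathcal O(k^{-0.3}).
$$
Taylor expansion at $\phi_{k-1}$ gives
$$
\frac{a_k}{v_{k-1}^2}h_k=t_0\Gamma-t_1\Gamma'-t_2\Gamma''+\mathcal O(\omega^2),\tag{14}
$$
where
$$
\begin{aligned}
t_0&=\frac{a_k}{v_{k-1}^2}\big[(1+\beta)a_{k-1}-\beta a_{k-2}-a_k\big]=\mathcal O\big((k\omega)^{-2}\big),\\
t_1&=\frac{a_k}{v_{k-1}^2}\big[a_k\omega_k-\beta a_{k-2}\omega\big]=\frac{\lambda_k\rho_k-\chi}{k\omega}-3\omega+\mathcal O\Big(\frac1{k^2\omega}\Big),\\
t_2&=\frac{a_k}{2v_{k-1}^2}\big[a_k\omega_k^2+\beta a_{k-2}\omega^2\big]=1+\mathcal O(1/k).
\end{aligned}
$$
The two third-order terms cancel up to $\mathcal O(\omega/k)$, which is included in the remainder. In particular,
$$
\|h_k\|/m_k\le Cv_{k-1}\omega/m_k\le Ck^{-\delta/2}\le\tfrac12 .
$$

Let $G(s)$ be the inner product of the left side of (14) with $\Gamma(\phi_k+s)$. Then
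$$
G(s)=(t_0R+t_1R'-t_2R'')(s+\omega_k)+\mathcal O(\omega^2),
$$
uniformly in $s$, and the same error bound holds for the first two derivatives. Since $R''(s)=(s^2-1)R(s)$ and $R'''(s)=(3s-s^3)R(s)$, we obtain
$$
G(0)=1+\mathcal O(k^{-0.6}),\qquad G'(0)=\frac{\chi-\lambda_k\rho_k}{k\omega}+o(\omega),\qquad\|G+R''\|_{C^2}=o(1).\tag{15}
$$
Hence $G(0)\ge1-k^{-\delta}\ge\rho_k$. The inequality $G(0)\ge\rho_k$ is equivalent to $\ell_k(0)\le0$.

It remains to bound $\ell_k(\xi_j)$. Put $s=\phi_j-\phi_k$.

*Distant points, $|s|\ge2$.* By (13), the function $G(s)/R(s+\omega_k)$ is a constant minus a positive combination of two exponentials. It is therefore concave. By (15), it is positive at $0$ and negative at $\pm2$. So $G(s)<0$ for $|s|\ge2$, and $\ell_k(\xi_j)\le\ell_k(0)\le0$.

*Nearby points, $|s|<2$.* Put $n=j-k$. Successive angular steps have ratio $1+\mathcal O(1/k)$, and $1/\omega=o(k)$. Therefore $|n|\le3/\omega$, and
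$$
s=n\omega\big(1+\mathcal O(|n|/k)\big),\qquad a_j/a_k=1-\chi n/k+\mathcal O(n^2/k^2).
$$
Since $|n|\ge1$ and $\omega\ge ck^{-0.7}$, each of $k^{\delta-2}n^2$, $k^{-1.6}|n|$ and $o(\omega)|s|$ is $o(s^2)$. Also, $1+R''(s)\ge\min\{1,s^2\}\ge s^2/4$. Thus (15) gives
$$
G(s)\le G(0)+sG'(0)-s^2/4+o(s^2),
$$
and consequently
$$
\frac{a_j}{a_k}G(s)-G(0)\le-\frac{\lambda_k\rho_kn}k-\frac{s^2}4+o(s^2).\tag{16}
$$
For either sign of $n$, the one-sided bound on $\lambda_{i+1}-\lambda_i$ in Lemma 4 gives
$$
\frac{F_j}{F_k}-1\ge\log\frac{F_j}{F_k}\ge-\frac{\lambda_kn}k-Ck^{\delta-2}n^2.\tag{17}
$$
The linear terms cancel when we combine (16) and (17), and we obtain
$$
\frac{m_k}{v_{k-1}^2}\big(\ell_k(\xi_j)-F_j\big)=\frac{a_j}{a_k}G(s)-G(0)-\rho_k\Big(\frac{F_j}{F_k}-1\Big)\le-\frac{s^2}5 .
$$
Since $v_{k-1}^2/m_k\ge F_k$, the claim follows. ∎

### 5.3. Starting from Rest

We use one additional coordinate to reach the spiral. For a sequence $(\zeta_k)$, write $\bar\zeta_0=\zeta_0$ and $\bar\zeta_k=\zeta_k+\beta_k(\zeta_k-\zeta_{k-1})$, and likewise for other sequences.

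Let $\Phi(\zeta)=\kappa(\zeta+\zeta^2)$ with $0<\kappa\le1/12$, and let $\zeta_0=1$. As long as $\bar\zeta_{k-1}>0$, define $\zeta_k>0$ by
$$
\zeta_k+\Phi(\zeta_k)\Phi'(\zeta_k)=\bar\zeta_{k-1}.
$$
This sequence is strictly decreasing. Let $k_0$ be the first index with $\bar\zeta_{k_0-1}\le0$.

To see that $k_0$ is finite, suppose otherwise. Put $\hat z_0=1$ and $\hat z_k=\zeta_{k-1}+(\zeta_k-\zeta_{k-1})/\theta_{k-1}$. Then
$$
\hat z_k\le\hat z_{k-1}-\kappa^2\zeta_k/\theta_{k-1},\qquad\zeta_k=(1-\theta_{k-1})\zeta_{k-1}+\theta_{k-1}\hat z_k .
$$
Since $\sum\theta_k=\infty$ and all $\zeta_k$ are positive, the decreasing sequence $\hat z_k$ must stay nonnegative. Hence $\zeta_j\ge c\zeta_k$ for $k\le j\le2k$. As $\hat z_k\le\zeta_k$, it follows that $\hat z_{2k}\le\zeta_k(1-c\kappa^2k^2/\nu)$. This is negative for large $k$, a contradiction.

By continuity, $k_0\to\infty$ as $\kappa\to0$. Fix $\kappa$ so that $k_0$ is large enough for Lemmas 4 and 5.

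Set $\zeta_k=0$ for $k\ge k_0$, and $\xi_k=\xi_{k_0-2}$ for $k<k_0-2$. With a large constant $M$, define the full trajectory by
$$
x_k=(M\eta\zeta_k,\ \xi_k).
$$
For $k<k_0$, set $F_k=m_k=M\eta\Phi(\zeta_k)$. Put $h_0=0$ and $h_k=\bar\xi_{k-1}-\xi_k$ for $k\ge1$, which agrees with (13). Finally, let
$$
g_k=\begin{cases}(\Phi'(\zeta_k),\ h_k/m_k),&k<k_0,\\(0,\ h_k/m_k),&k\ge k_0,\end{cases}\qquad\ell_k(x)=F_k+\langle g_k,x-x_k\rangle .
$$
With $e_1$ the first coordinate vector, the construction gives, for $k\ge1$,
$$
\bar x_{k-1}-x_k=m_kg_k-w_ke_1,\qquad 0\le w_k\le M\eta,\tag{18}
$$
where $w_k=0$ unless $k\in\{k_0,k_0+1\}$.

All $\|\xi_k\|$ are at most $\eta$, so $\|g_k\|\le1/2$ for every $k$ when $M$ is large. For $k<k_0$ we then have
$$
\ell_k(x_j)\le M\eta\big[\Phi(\zeta_j)-\kappa(\zeta_j-\zeta_k)^2\big]+\eta .
$$
The same bound holds at the origin, with $0$ in place of $\zeta_j$. For $j<k_0\le k$, Lemma 5 gives $\ell_k(x_j)\le\eta/2$. We can therefore fix $M$, independently of $\eta$, so that
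$$
\ell_k(0)\le0,\qquad\ell_k(x_j)\le F_j-\varepsilon_K\quad(j\ne k,\ \ j,k\le K).\tag{19}
$$
By Lemmas 4 and 5, the margin $\varepsilon_K>0$ can be chosen independently of the sequence $\mu_k$.

We now fix $\eta$, independently of $K$ and the rule, so small that:

- $F_k\le\underline\mu_{k-1}$ for $1\le k<k_0$. Hence $m_k=\min\{\mu_{k-1},F_k\}$ for all $k\ge1$.
- $w_k\le\underline\mu_{k-1}/2$ for all $k\ge1$.
- $\|x_k\|^r\le F_k\le1$ for all $k$. This is possible because $r>1$ and $r\chi\ge\gamma$.
- All $x_k$, and all $z_k:=x_{k-1}+(x_k-x_{k-1})/\theta_{k-1}$, have norm at most $1/2$. This is possible because $\|x_k-x_{k-1}\|\le C\eta/k$.

Successive Gram–Schmidt orthogonalization represents $x_0,\dots,x_K$ in $\mathbb R^{K+2}$. In this representation, $x_k,F_k,\ell_k$ and $w_k$ depend only on $\mu_0,\dots,\mu_{k-1}$.

### 5.4. The Max-Type Problem

Let $\mathcal B$ be the ball of radius $1/2$ about the origin in $\mathbb R^{K+2}$. Let $\mathcal L$ consist of $\ell_0,\dots,\ell_K$ and the tangent affine functions of $\sigma\|x\|^r$ at the points of $\mathcal B$. Each $\ell\in\mathcal L$ has the form $\langle g,x\rangle-d$ with $\|g\|\le1/2$ and $0\le d\le1$. For a large number $T$, define
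$$
\pi(\ell)=\big(-d/T,\ \sqrt{1-d^2/T^2}\big),\qquad U(\ell)=(g,\pi(\ell)).
$$
The problem has variables $(x,t)$, starting point $(x_0,T)$ and data
$$
Q_{\rm p}=\mathcal B\times\{T\},\qquad A(x,t)=(x,t,0),\qquad Q_{\rm d}=\operatorname{conv}\big(\{0\}\cup U(\mathcal L)\big)+[-\tfrac12,0]\,e_1 .
$$
These data are normalized as in Sec. 2, and
$$
f(x,T)=\max\Big\{\sigma\|x\|^r,\ \max_{k\le K}\ell_k(x)\Big\}+\tfrac12\max\{0,-\langle e_1,x\rangle\}.
$$
By (19) and the choice of $\eta$, we have $f(0,T)=0$ and $f(x_k,T)=F_k$. In particular, the problem belongs to $\mathcal F_r$.

We check by induction that **Smooth** follows the constructed trajectory. Suppose that it has done so up to $x_{k-1}$. Its next query is $(\bar x_{k-1},T)$, with parameter $\mu=\mu_{k-1}$. We claim that
$$
\tilde u_{k-1}=\frac{m_kU(\ell_k)-w_ke_1}\mu.\tag{20}
$$
Call the right side $u$. It belongs to $Q_{\rm d}$. By the characterization of projections, it suffices to show that $u$ maximizes $\langle N,\cdot\rangle$ over $Q_{\rm d}$, where $N=A(\bar x_{k-1},T)-\mu u$. We consider the two summands of $Q_{\rm d}$ separately.

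By (18) and $\|\pi(\ell)\|=1$,
$$
\langle N,U(\ell)\rangle=\ell(x_k)-m_k+\tfrac12m_k\|\pi(\ell)-\pi(\ell_k)\|^2 .
$$
The last term is $\mathcal O(T^{-2})$. Each $\ell\neq\ell_k$ satisfies either $\ell(x_k)\le F_k-\varepsilon_K$ or $\ell(x_k)\le F_k/4$. Hence, for a large $T$ chosen independently of the rule, the maximum over $\mathcal L$ is attained at $\ell_k$. Its value $F_k-m_k$ is nonnegative, and it is zero if $m_k<\mu$. Thus $(m_k/\mu)U(\ell_k)$ is a maximizer over the first summand.

For the second summand, $\langle N,e_1\rangle=M\eta\zeta_k$ is nonnegative, and it vanishes whenever $w_k>0$. So $-(w_k/\mu)e_1$ is a maximizer there. This proves (20).

By (18) and (20), the $x$-part of the next $z$-iterate before projection is the constructed $z_k$, which lies in $\mathcal B$. The projection therefore only resets the last coordinate to $T$, and the next iterate is $(x_k,T)$.

Finally, consider an adaptive rule. The data $A$, $Q_{\rm p}$ and the starting point were fixed independently of it. When the rule chooses $\mu_{k-1}$, we extend the construction by one step and return (20) and $F_k$. These answers depend only on choices already made. After $K$ steps we form $Q_{\rm d}$, and the argument above shows that every answer is correct for the resulting problem. Since the rule is deterministic, it makes the same choices when run on that problem. Its errors are $F_k\ge c(k+1)^{-\gamma}$. This proves Proposition 3 and completes the proofs of Theorems 1 and 2. ∎

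## 6. CONCLUSIONS

We determined the optimal worst-case exponent of iterated smoothing, for every growth order, among deterministic rules satisfying (3). Under quadratic growth and with the weights of [1], a truncated power law achieves complexity $\mathcal O(\epsilon^{-2/3})$, and no admissible rule does better. Reaching the exponent of restart requires different weights, and $3/(k+3)$ is the exact threshold in the family considered.

The main lower bound uses a general set $Q_{\rm d}$ and a dimension that grows with $K$. It does not contradict the faster convergence observed in [1] on two particular imaging problems. It also leaves open rules that sometimes increase $\mu_k$ or violate the lower bound in (3).
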